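# Fair Net-Load Balancing with Voltage Margins Independent of Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete curtailment of solar generation should prevent over-voltages at low cost, without overburdening any customer. Voltage limits couple all customers within an interval, and fairness budgets couple all intervals of a customer. The known rounding bounds for the two together grow with the size of the system. We remove this dependence for every radial or meshed network under a linear Laplacian voltage model, assuming that the linear relaxation is feasible.

Let Δ be the largest curtailment step and R the largest effective resistance from a customer to the substation. For 0 < ε ≤ 1/2, a deterministic polynomial time algorithm finds a discrete schedule that costs no more than the fractional optimum. It meets voltage limits within O(ΔR log(1/ε)), curtailment targets within O(Δ log(1/ε)), and budgets within a factor 1±ε plus O(Δ log(1/ε)). A schedule also exists with voltage error O(ΔR√log(1/ε)) and all other additive errors O(Δ). None of these bounds depends on the number of buses, customers or intervals.

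We also treat customers of very different sizes. If each budget may be missed by K of the customer's own steps over T intervals, the worst-case voltage error relative to the relaxation is of order T/K times the largest effect of one switching action.

## 1 Introduction

Distribution grids were designed for power flowing from a substation to consumers. Rooftop photovoltaic (PV) systems can reverse this flow and raise voltages above their limits.

Micro-inverters allow an operator to respond by disconnecting individual PV modules. Like switched loads, they offer only a finite menu of curtailment values. The operator must select one value for every customer and interval. Because curtailment has a cost, it should also be shared fairly over time.

Kuppannagari, Kannan and Prasanna [1] formulated this task as minimum cost net-load balancing with fairness. Their aim was to avoid over-voltages in advance. Their program, however, contains no network, and a schedule can meet the aggregate target while leaving too much generation at the end of a feeder.

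Linear voltage limits are easy to add to the relaxation. The difficulty lies in rounding its solution. Every switching decision affects voltages throughout the network, and every correction of a voltage uses part of some customer's budget.

This paper shows that a fixed safety margin is enough, however large the network and however long the horizon. In the natural units, the margin depends only on the fairness accuracy that the operator requests.

## 2 Related Works

The fair algorithm in [1] rounds each fractional curtailment to the nearest available value. It loses a factor of 2 for linear costs and 4 for quadratic costs, and it can exceed a budget by a factor of 2. Its guarantee for curtailment targets requires an assumption on the ratios of consecutive values.

Work on discrete control with voltage limits has largely addressed radial networks. Khonji, Chau and Elbassioni [2] give an approximation scheme for radial networks of fixed size. Dvijotham et al. [3] use dynamic programming on trees. Both treat the nonlinear AC equations for a single interval. Zhou et al. [4] round discrete loads at random and bound the variance of the voltages. Bernstein, Bouman and Le Boudec [5] bound the accumulated rounding error of an individual resource.

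The strongest earlier bound we know for voltages and budgets on general networks comes from discrepancy theory. The voltage sensitivity matrix is positive definite. Hence Banaszczyk's theorem [6], made algorithmic in [7], gives errors of O(√log(MT)) in the units Δ and ΔR, for M customers and T intervals. The Beck–Fiala theorem [8] and the recent solution of the Komlós problem [9, 10] give bounds free of dimension, but they require columns of bounded ℓ₁ or ℓ₂ norm. A column of the sensitivity matrix can have ℓ₂ norm R√M.

Our proofs borrow several ideas:

- Rounding one binary digit at a time is due to Lovász, Spencer and Vesztergombi [11].
- The shift criterion in Lemma D.1, and its use with cosine densities, are due to Guo, Fang and Lu [9]. We reproduce the short proof of Karingula and Lovett [10].
- Droop rules and the network energy are standard in local voltage control [12]. Linear feedback is used for vector balancing in [13].
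- The potential and the adversary in Appendix E adapt arguments for online carpooling and apportionment [14, 15].

## 3 Our Contributions

All results use the voltage model of Section 4.2 and assume a feasible linear relaxation.

1. We give a deterministic polynomial time algorithm for fair net-load balancing with voltage limits. It loses nothing in cost. For a fixed relative budget tolerance ε, its additive errors are independent of the network size and the horizon (Theorem 5.1). To our knowledge, this is the first such guarantee.
2. We prove that a voltage margin of O(ΔR√log(1/ε)) suffices, with all other additive errors O(Δ) (Theorem 5.2). This is an existence result.
3. We determine, up to constants, the worst-case trade-off between voltage and fairness when errors are measured against individual device sizes (Theorem 5.3).

## 4 Net-Load Balancing on a Distribution Network

### 4.1 Motivation

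Without budgets, a simple local search controls voltages (Lemma A.2). It may, however, curtail the same customer in every interval. We therefore apply it only to a small *reserve* of decisions, chosen so that every customer owns few of them.

While the other decisions are rounded, the reserve stays fractional and follows a droop rule: it curtails more where the voltage has risen. A well-placed reserve absorbs the long-range effect of every rounding error. The remaining problem then has a bounded amount of interaction per decision. The droop rule is used only inside the computation, and the final schedule is fully discrete.

### 4.2 Voltage Model

The network is a connected graph with positive line conductances and a substation bus 0. Let L be its Laplacian with the row and column of bus 0 deleted, and let G = L⁻¹. Each of the M nodes (customers) b is attached to a bus u_b ≠ 0. If node b curtails Y_b(t) in interval t, the vector of bus voltages is

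$$v(t)=v^0(t)-G\sum_b Y_b(t)\,e_{u_b},$$

where v⁰(t) is given and e_u is a unit vector. This includes the linearized DistFlow model [16] for active power curtailment on radial feeders, and the linearization of meshed resistive grids. Line flow limits are not modelled.

### 4.3 Curtailment Strategies and Cost

In interval t, strategy j of node b curtails γ_bj(t) ≥ 0 at cost c_bj(t). Costs are arbitrary.

Call a strategy *efficient* if it lies on the lower convex envelope of the points (γ_bj(t), c_bj(t)) for that node and interval. A *step* is the gap between two consecutive efficient curtailment values. For convex costs, including those in [1], steps are simply the gaps in the menu.

**Table 1: List of Variables**

| Variable | Meaning |
|---|---|
| M, T | Numbers of nodes and intervals |
| Γ_t, Γ | Target for interval t, and cap on total curtailment |
| [α_b B_b, B_b] | Budget range of node b |
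| Δ_b, Δ | Largest step of node b, and max_b Δ_b |
| R_b, R | Effective resistance G(u_b, u_b), and max_b R_b |
| δ | max_b Δ_b R_b, the largest voltage change caused by one step |

Always δ ≤ ΔR. The two are comparable when the values Δ_b are comparable.

## 5 Net-Load Balancing Algorithms

### 5.1 ILP Formulation

Let x_bj(t) ∈ {0,1}, with Σ_j x_bj(t) = 1, select the strategies, and put Y_b(t) = Σ_j γ_bj(t)x_bj(t). The problem is to minimize Σ c_bj(t)x_bj(t) subject to

$$\sum_b Y_b(t)\ge \Gamma_t\quad\forall t, \tag{1}$$

$$\sum_{b,t}Y_b(t)\le\Gamma, \tag{2}$$

$$\alpha_bB_b\le\sum_tY_b(t)\le B_b\quad\forall b, \tag{3}$$

$$\underline v(t)\le v(t)\le\overline v(t)\quad\forall t. \tag{4}$$

Without (4), this is the program of [1]. We assume that its linear relaxation (LP) is feasible and write OPT_LP for the optimal value. Throughout, O(·) hides only absolute constants.

### 5.2 Approximation Algorithm

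In an optimal LP solution, each Y_b(t) can be written as a mixture of two consecutive efficient strategies without raising the cost. Each undecided pair (b,t) thus becomes an *item* i. It has a size d_i ≤ Δ_b, which is the relevant step, and a weight x_i ∈ [0,1] on the larger value.

The *mass* of a set of items is the sum of their sizes. A *signing* assigns +1 or −1 to each item of a set. Algorithm 1 reduces rounding to a sequence of signings.

> **Algorithm 1: Fair Net-Load Balancing with Voltage Limits**
>
> 1. Solve the LP and form the items. Let p = ⌈log₂(MT)⌉.
> 2. Move each x_i to a neighbouring multiple of 2⁻ᵖ, in a direction that does not increase the cost. Leave exact multiples unchanged.
> 3. For k = p, …, 1:
>    - Let I be the set of items for which x_i is an odd multiple of 2⁻ᵏ.
>    - Compute a signing σ of I with reserve fraction η = ε4⁻ᵏ.
>    - Replace x by the cheaper of x + 2⁻ᵏσ and x − 2⁻ᵏσ.

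Algorithm 2 computes the signings. It shrinks the reserve by a factor of about four in each round. The *anchors* are test buses that certify that the reserve is well placed.

> **Algorithm 2: Signing a set I with reserve fraction η**
>
> Start with S = I and y = 0. Repeat steps 1–4 exactly ⌈log₄(2/η)⌉ times.
>
> 1. Find anchors for S (Lemma B.1).
> 2. Split S into balanced halves S′ and S″.
> 3. With S″ following the droop rule, move each y_i in S′ to 0 or 2y_i (Lemma C.1). Let Z be the set of items given the first choice.
> 4. With Z following the droop rule, round S∖Z to ±1 (Lemma C.1). Set S = Z.
>
> Round the remaining items by local search (Lemma A.2).

**Theorem 5.1.** *Let 0 < ε ≤ 1/2 and ℓ = log(1/ε). On rational input with a feasible LP, Algorithms 1 and 2 run in deterministic time polynomial in the input size and ℓ. They return a discrete schedule of cost at most OPT_LP such that:*

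- *the voltage limits (4) are violated by O(ΔRℓ);*
- *the targets (1) and the cap (2) are violated by O(Δℓ);*
- *every node satisfies*

$$(1-\varepsilon)\alpha_bB_b-O(\Delta\ell)\le\sum_tY_b(t)\le(1+\varepsilon)B_b+O(\Delta\ell).$$

*For ε = 1/(2T), the factors 1±ε can be omitted.*

The proof is in Appendices A–C.

### 5.3 A Smaller Margin

Algorithm 2 incurs a constant error in each round. Choosing the final reserve at once, and signing all other items together, gives a better bound.

**Theorem 5.2.** *If the LP is feasible and 0 < ε ≤ 1/2, there exists a discrete schedule of cost at most OPT_LP that violates (4) by O(ΔR√log(1/ε)), violates (1) and (2) by O(Δ), and satisfies*

$$(1-\varepsilon)\alpha_bB_b-O(\Delta)\le\sum_tY_b(t)\le(1+\varepsilon)B_b+O(\Delta)\quad\forall b.$$

*For ε = 1/(2T), the factors 1±ε can be omitted.*

The proof is in Appendix D.

### 5.4 Nodes of Very Different Sizes

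If large devices are near the substation and small ones are far away, δ can be much smaller than ΔR. Size independence still holds in the finer units δ and Δ_b, but a dependence on the horizon becomes unavoidable.

**Theorem 5.3.** *Let K be an integer with 1 ≤ K ≤ T.*

*(a) If the LP is feasible, there exists a discrete schedule of cost at most OPT_LP that violates the budget of each node b by at most 3KΔ_b. It violates (4) by O(δT/K), (1) by O(ΔT/K), and (2) by O(Δ).*

*(b) If T ≥ 8K, there is a radial instance with a feasible LP in which every discrete schedule satisfying*

$$\tfrac12\alpha_bB_b-K\Delta_b\le\sum_tY_b(t)\le\tfrac32B_b+K\Delta_b\quad\forall b$$

*violates (4) by at least (T/(16K) − 1)δ.*

The proof is in Appendix E. The instance in (b) is very large, and its step sizes span many scales.

## 6 Results and Analysis

Table 2 compares the guarantees. In every row, the cost is at most OPT_LP.

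**Table 2: Errors, up to absolute constants**

| Source | Voltage | Budget | Polynomial time |
|---|---|---|---|
| Derived from [6, 7, 11] | ΔR√log(2MT) | Δ√log(2MT) | Randomized |
| Theorem 5.1, fixed ε | ΔR | εB_b + Δ | Deterministic |
| Theorem 5.1, ε = 1/(2T) | ΔR log(2T) | Δ log(2T) | Deterministic |
| Theorem 5.2, ε = 1/(2T) | ΔR√log(2T) | Δ | Not shown |
| Theorem 5.3 (tight) | δT/K | KΔ_b | Not shown |

In the second row, the constants depend on ε.

An operator who needs (1), (2) and (4) to hold exactly can tighten them by the stated margins before solving the LP. If the tightened LP is feasible, the rounded schedule meets the original limits and costs no more than the tightened optimum.

These are worst-case results. The constants in the proofs are large, and we report no experiments.

## 7 Conclusions

Under a linear voltage model, discrete curtailment can be cost optimal, approximately fair and within a fixed voltage margin on networks of any size and topology.

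We do not know whether the margin O(ΔR√log(1/ε)) can be reached in polynomial time, or whether it can be reduced to O(ΔR). Theorem 5.3 rules out O(δ). Extending the results to the nonlinear AC equations also remains open.

# Appendix

## A Preliminaries

Take one copy of the network for each interval and identify their substations. In Appendices B–D, L and G refer to this combined network. Item i sits at a bus u_i in the copy for its interval.

For a vector y indexed by items, and a set S of items, put

$$q(y)=\sum_i d_iy_ie_{u_i},\qquad m_S=q(\mathbf 1_S).$$

The *voltages of y* are the entries of Gq(y).

There is one *row* for each node, one for each interval, and one for the whole horizon. Let r_i be the 0–1 vector marking the three rows that contain item i. The *row sums of y* are the entries of Σ d_i y_i r_i.

We use the Beck–Fiala theorem [8] in the following standard form.

**(BF)** *Given rational vectors v_i with ‖v_i‖₁ ≤ c and rational x_i ∈ [−1,1], signs σ_i with ‖Σ(σ_i − x_i)v_i‖_∞ ≤ 2c can be found in deterministic polynomial time. Such signs also exist for real data.*

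**Lemma A.1 (maximum principle).** *In any connected network, if U = Gq has a positive maximum, then the maximum is attained at a bus where q is positive.*

*Proof.* The set of maximizing buses excludes the substation, where U = 0. Sum the equations LU = q over this set. Lines inside it cancel, and each line leaving it contributes a positive amount. At least one line leaves it, so q has positive sum on the set. ∎

In particular, 0 ≤ G(u,w) ≤ G(w,w). Step 2 of Algorithm 1 therefore changes each voltage by at most δ, the row of node b by at most Δ_b, and every other row by at most Δ.

Since Σ_{k≥1} 2⁻ᵏ = 1, we also have the following fact [11].

**(D)** *If a linear quantity has absolute value at most E on every signing used in step 3 of Algorithm 1, then step 3 changes it by at most E.*

Algorithm 1 ends with x integral and never increases the cost. After the substitution y = 2x − 1, the same procedure rounds any y with entries in [−1,1] to signs. It leaves entries equal to ±1 unchanged.

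**Lemma A.2 (rounding without budgets).** *For every y with entries in [−1,1], there is a signing σ, equal to y wherever y_i = ±1, such that σ − y has voltages O(δ) and interval and horizon row sums O(Δ). With ΔR in place of δ, such a signing can be found in polynomial time.*

*Proof.* By (D), it suffices to sign an arbitrary set of items with these bounds.

Fix an interval. Join the substation to a new reference bus by a line of resistance λ = δ/Δ. The new sensitivity matrix is G′(u,w) = G(u,w) + λ, where G is taken to be zero at the old substation. Thus d_iG′(u_i,u_i) ≤ 2δ.

Let q = q(σ) and U = G′q. Flipping σ_i changes the energy qᵀG′q by at most

$$-4d_i\big(\sigma_iU(u_i)-2\delta\big).$$

Flip any item with σ_iU(u_i) > 3δ, until none is left. This terminates because the energy decreases. Lemma A.1, applied to U and −U, then gives |U| ≤ 3δ everywhere.

At the old substation, U equals λ times the interval sum, so this sum is at most 3Δ in absolute value. Subtracting that value of U gives |Gq| ≤ 6δ. Finally, negate whole intervals greedily so that the running total of the interval sums stays in [−3Δ, 3Δ].

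For the polynomial version, use ΔR in place of δ. Sign the items smaller than Δ/M arbitrarily and leave them out of the search. Together they contribute at most 2ΔR to U. The initial energy is at most 2M²Δ²R, and each flip reduces it by at least 4Δ²R/M. Hence there are at most M³ flips per interval. ∎

**From here through Appendix D, we scale so that Δ = R = 1.**

**Lemma A.3.** *Suppose that every set I of items has, for every η ∈ (0, 1/8], a signing with:*

- *voltages at most f(η) in absolute value;*
- *interval and horizon row sums at most g(η) in absolute value;*
- *row sum at node b at most ημ_b + g(η) in absolute value, where μ_b is the mass of I in that row.*

*Put F₁ = 1 + Σ_{k≥1} 2⁻ᵏf(ε4⁻ᵏ) and F₂ = 1 + Σ_{k≥1} 2⁻ᵏg(ε4⁻ᵏ). With these signings, Algorithm 1 changes voltages by at most F₁, and interval and horizon totals by at most F₂. It changes the total of node b by at most ε·min(W_b, T) + 2F₂, where W_b is that node's total curtailment in the LP solution.*

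*Proof.* Only the last claim needs an argument. Let Λ be the initial value of Σ d_i x_i over the items of b, so that Λ ≤ min(W_b, T). Let E be the largest deviation of this sum from Λ during the algorithm.

In round k, every item of I has x_i ≥ 2⁻ᵏ. Hence μ_b ≤ 2ᵏ(Λ+E), and the round changes the sum by at most

$$\varepsilon4^{-k}(\Lambda+E)+2^{-k}g(\varepsilon4^{-k}).$$

Summing over the rounds, and including step 2, gives E ≤ (ε/3)(Λ+E) + F₂. Therefore E ≤ εΛ + 2F₂. ∎

## B Anchors and the Droop Rule

For a set A of buses, let G^A be the sensitivity matrix when the buses of A are also held at potential zero. Its rows and columns at A are zero.

For a ∈ A, let h_a be the potential that equals 1 at a, equals 0 at the substation and on the rest of A, and is harmonic elsewhere. Then h_a ≥ 0 and Σ_a h_a ≤ 1. Write h(u) = (h_a(u))_{a∈A}. We call ⟨h_a, m_S⟩ the *mass of S in cell a*.

Every vector q decomposes as

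$$q=LG^Aq+\sum_{a\in A}\langle h_a,q\rangle e_a. \tag{5}$$

Indeed, q − LG^A q vanishes off A. Its entry at a is its inner product with h_a. Moreover ⟨h_a, LG^A q⟩ = 0, because Lh_a is supported on A, where G^A q vanishes.

**Lemma B.1 (anchors).** *For every set S of items and every β ≥ 1, one can find in polynomial time a set A such that G^A m_S ≤ 2β at every bus and S has mass at least β in every cell.*

*Proof.* We use only buses that carry an item of S. For a ∈ A, put ρ = G^{A∖a}(a,a) ≤ 1. The Schur complement formula gives

$$G^{A\setminus a}=G^A+\rho\,h_ah_a^{\mathsf T},\qquad (G^{A\setminus a}m_S)(a)=\rho\,\langle h_a,m_S\rangle .$$

Start with A empty, and consider

$$\Phi(A)=m_S^{\mathsf T}G^Am_S+2\beta^2|A|.$$

Suppose G^A m_S exceeds 2β somewhere. By Lemma A.1, it does so at a bus u of S. Adding u to A reduces the first term of Φ by (G^A m_S)(u)²/G^A(u,u) > 4β². So Φ falls by more than 2β².

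Suppose a cell has mass below β. Removing its anchor raises the first term by less than β². So Φ falls by more than β².

Initially Φ ≤ |S|², and always Φ ≥ 0. After at most |S|² moves, neither move applies. ∎

Now fix a reserve Z ⊆ S and a gain κ > 0, and define

$$H=\big(L+\kappa\,\mathrm{diag}(m_Z)\big)^{-1}.$$

This is the sensitivity matrix of a network with extra lines to the substation. It is therefore nonnegative and positive definite, obeys Lemma A.1, and satisfies H(u,u) ≤ G(u,u). Since L**1** ≥ 0, we have

$$\kappa Hm_Z\le\mathbf 1,\qquad \|HLW\|_\infty\le2\|W\|_\infty\ \text{ for all }W. \tag{6}$$

The second bound follows from the first and the identity HLW = W − κH diag(m_Z)W.

Given a change ξ supported on S∖Z, the *droop response* is the vector z supported on Z with

$$z_j=-\kappa\,(Hq(\xi))(u_j).$$

The definition of H gives LHq(ξ) = q(ξ+z). Hence

$$Gq(\xi+z)=Hq(\xi). \tag{7}$$

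The row sums of ξ+z are linear in ξ. They equal

$$\sum_i\xi_i\tilde r_i,\qquad \tilde r_i=d_i\Big(r_i-\sum_{j\in Z}\kappa d_jH(u_j,u_i)\,r_j\Big),\qquad\|\tilde r_i\|_1\le6. \tag{8}$$

The norm bound uses (6) and the symmetry of H.

**Lemma B.2 (screening).** *Let A be as in Lemma B.1. Suppose that |q| ≤ c·m_S entrywise and |⟨h_a,q⟩| ≤ θ⟨h_a,m_Z⟩ for all a ∈ A, where c, θ ≥ 0. Then*

$$\|Hq\|_\infty\le\theta/\kappa+4\beta(c+\theta).$$

*Proof.* Apply (5) to q′ = ±q − θm_Z. All its anchor coefficients are nonpositive. Also W = G^A q′ satisfies ‖W‖_∞ ≤ 2β(c+θ). Since H is nonnegative, (6) gives

$$Hq'\le HLW\le4\beta(c+\theta).$$

Adding θHm_Z ≤ θ/κ proves the claim. ∎

## C Proof of Theorem 5.1

Use β = 404 and κ = 1/(36β).

**Lemma C.1.** *Let A be the anchors for S, and let Z ⊆ S have mass at least 88 in every cell. Let x_i, w_i ∈ [−1,1] be given for i ∈ S∖Z. In polynomial time, one can find signs σ on S∖Z such that ξ_i = w_i(σ_i − x_i) and its droop response z satisfy:*

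1. *‖z‖_∞ ≤ 1/2;*
2. *ξ+z has voltages at most 18β and row sums at most 22 in absolute value;*
3. *the row sums of σ−x, and the numbers ⟨h_a, q(σ−x)⟩, are at most 22 in absolute value.*

*Proof.* Apply (BF) to the concatenated vectors

$$\big(w_i\tilde r_i,\ \ w_id_ih(u_i),\ \ d_ir_i,\ \ d_ih(u_i)\big).$$

Their ℓ₁ norms are at most 6+1+3+1 = 11. The first block gives the row sum bound in claim 2, by (8). The last two blocks give claim 3.

The second block gives |⟨h_a, q(ξ)⟩| ≤ 22. So Lemma B.2 applies with c = 2 and θ = 1/4, and ‖Hq(ξ)‖_∞ ≤ 9β + 9β = 18β. By (7), this bounds the voltages. Multiplying by κ gives claim 1. ∎

We now analyze one round of Algorithm 2. The invariant is that |y_i| ≤ 1/2 on S and y_i = ±1 on I∖S.

*Step 2.* Apply (BF) with x = 0 to the vectors d_i(r_i, h(u_i)), which have norm at most 4. The two sign classes are S′ and S″. In every row and cell, each has mass within 4 of half the mass of S. In particular, each has mass at least 198 in every cell.

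*Step 3.* Apply Lemma C.1 with reserve S″, x = 0 and w = y on S′. Add ξ+z to y. On S′, the new value is (1+σ_i)y_i, and all entries of y remain in [−1,1].

Let Z = {i ∈ S′ : σ_i = −1}, so that y = 0 on Z. By claim 3, the mass of Z is within 11 of half the mass of S′ in every row and cell. Thus Z has mass at least 88 in every cell. In a row where S has mass μ, the set Z has mass at most μ/4 + 13.

*Step 4.* Apply Lemma C.1 with reserve Z, x = y and w = 1, and add ξ+z to y. All entries outside Z become signs, and |y_i| ≤ 1/2 on Z. The invariant is restored.

Each round changes every voltage and row sum by O(1). After n = ⌈log₄(2/η)⌉ rounds, the remaining set has mass at most 4⁻ⁿμ_b + 18 in the row of node b.

Lemma A.2 moves each remaining entry by at most 2. It therefore changes that row by at most ημ_b + 36, and it changes the voltages and the other rows by O(1). So the hypotheses of Lemma A.3 hold with f(η), g(η) = O(log(1/η)).

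It follows that F₁ and F₂ are O(log(1/ε)), which gives the stated bounds. For ε = 1/(2T), the term ε·min(W_b, T) is at most 1/2 and is absorbed into the additive error.

For the running time, there are polynomially many calls to (BF), Lemma A.2 and Lemma B.1. Within Algorithm 2, y undergoes O(log(1/η)) affine updates, with coefficients obtained from inverses of matrices of polynomial bit length. All numbers therefore keep polynomial length. ∎

## D Proof of Theorem 5.2

**Lemma D.1 ([9, 10]).** *Let P be an even probability density on ℝᵐ that vanishes outside a bounded convex set 𝒦. If*

$$\int|P(x+6v_i)-P(x)|\,dx\le2/3\qquad(i=1,\dots,n),$$

*then Σσ_i v_i ∈ 𝒦 for some signs σ_i.*

*Proof.* We prove a stronger claim by induction on n. For any boundedly supported density on ℝᵐ×{0,1}ᵏ that satisfies the shift condition, its mean plus some signed sum lies in conv{P > 0}. Shifts act on the first m coordinates.

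For n = 0, this holds because the mean of a distribution in finite dimension lies in the convex hull of any set of full measure.

For the inductive step, add one binary coordinate and define

$$P'(x,0)=\tfrac12\max_\pm P(x\pm3v_n),\qquad P'(x,1)=\tfrac12\min_\pm P(x\pm3v_n).$$

This is a probability density. Its old coordinates have the same mean as before. Its new coordinate has mean ω ≥ 1/3. Sorting pairs of numbers does not increase their ℓ₁ distance, so P′ satisfies the shift condition for v₁, …, v_{n−1}.

By induction, (s, ω) is a convex combination of points where P′ > 0, with s = mean(P) + Σ_{i<n} σ_i v_i. The points with last coordinate 1 have total weight ω. They can be moved into {P > 0} by either of ±3v_n. Each other point can be moved there by at least one of the two.

Hence, for some a with |a| ≤ 1−ω, the set conv{P > 0} contains s + τv_n for all τ ∈ [3a−3ω, 3a+3ω]. This interval contains 1 if a ≥ 0, and it contains −1 if a ≤ 0. ∎

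The next lemma supplies a density whose radius depends on the strength of interaction, and not on the dimension.

**Lemma D.2.** *Let Q be positive definite, with diagonal entries at most 1. Suppose every column has squared Euclidean norm at most D, where D ≥ 1. Put λ = √(2 ln(4D)). Then there is an even C¹ density P, supported in the cube of radius λ + π/2, with ∫|∂_v P| ≤ √2 for every column v of Q.*

*Proof.* Define χ(x) = 1 for |x| ≤ λ, χ(x) = cos²(|x|−λ) for λ ≤ |x| ≤ λ+π/2, and χ(x) = 0 otherwise. This function is even and log-concave, and its derivative is Lipschitz. Put F = −ln χ, and take P proportional to e^{−W}, where

$$W(\varphi)=\tfrac12\varphi^{\mathsf T}Q^{-1}\varphi+\sum_uF(\varphi_u).$$

The density P has compact support and a Lipschitz gradient, so ∫∂_v²P = 0. For the column v = Qe_w, this gives

$$\mathbb E(\partial_vW)^2=\mathbb E\,\partial_v^2W=Q(w,w)+\sum_uQ(u,w)^2\,\mathbb EF''(\varphi_u). \tag{9}$$

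Since Q(u,u) ≤ 1, the quadratic form φᵀQ⁻¹φ − φ_u² is positive semidefinite. Marginals of log-concave functions are log-concave [17]. The density of φ_u is therefore proportional to χ(x)e^{−x²/2}ψ(x), where ψ is positive, even and log-concave. In particular, ψ is nonincreasing in |x|.

The product F″χ equals 2 on the band λ < |x| < λ+π/2 and equals 0 for |x| < λ. Hence

$$\mathbb EF''(\varphi_u)\le\frac{2\pi e^{-\lambda^2/2}\psi(\lambda)}{\psi(\lambda)\int_{-1}^1e^{-x^2/2}dx}\le4e^{-\lambda^2/2}=\frac1D .$$

So (9) is at most 2. By Cauchy–Schwarz, ∫|∂_v P| = 𝔼|∂_v W| ≤ √2. ∎

For the row sums, we use the product density with factors (2/π)cos²x on [−π/2, π/2]. Its logarithmic partial derivatives are independent, with mean 0 and variance 4. It therefore satisfies ∫|∂_v P| ≤ 2‖v‖₂ for every v.

Now fix a set I of items. We may assume that η is smaller than a suitable absolute constant.

*Choosing the reserve.* Take anchors for S = I with β = 8/η. Apply (BF) with x_i = 2η−1 to the vectors d_i(r_i, h(u_i)), and let Z be the positive class. In every row and cell, the mass of Z is within 4 of η times the mass of I. In particular,

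$$\langle h_a,m_Z\rangle\ge(\eta/2)\langle h_a,m_I\rangle\qquad\text{for all }a.$$

Use the gain κ = η. Lemma B.2, with q = m_I, c = 1 and θ = 2/η, gives

$$Hm_I\le D:=98/\eta^2 . \tag{10}$$

*Signing the other items.* For k ≥ 0, let class k consist of the items of I∖Z with 2^{−k−1} < d_i ≤ 2^{−k}. Let Q_k be the principal submatrix of H on the buses of this class.

The entries of Q_k lie in [0,1], and m_I > 2^{−k−1} at each of its buses. By (10), each column of Q_k has sum at most 2^{k+1}D. Its squared norm has the same bound.

Form the product of the densities of Lemma D.2, one for each nonempty class, with the cosine density on the rows. To item i of class k, assign the vector v_i that has

- the entries 2ᵏd_i Q_k e_{u_i} in block k,
- the entries r̃_i from (8) in the row block,
- zeros elsewhere.

The product density satisfies ∫|∂_{v_i}P| ≤ √2 + 12 < 14. So Lemma D.1 applies to the vectors v_i/126.

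We obtain a signing σ of I∖Z with ‖Σσ_i r̃_i‖_∞ ≤ 63π. Its restriction σᵏ to class k satisfies

$$|Hq(\sigma^k)|=O\Big(2^{-k}\sqrt{k+\log D}\Big)$$

on the buses of that class. By Lemma A.1, this bound holds at every bus. Summing over k gives

$$\|Hq(\sigma)\|_\infty=O\big(\sqrt{\log(1/\eta)}\big).$$

*Finishing.* The droop response z to σ has entries O(η√log(1/η)). These lie in [−1,1] because η is small. By (7) and (8), σ+z has voltages O(√log(1/η)) and row sums O(1).

Round its entries on Z by Lemma A.2. The row of node b changes by at most 2(ημ_b + 4). The voltages and the other rows change by O(1).

After replacing η by η/2, the hypotheses of Lemma A.3 hold with f(η) = O(√log(1/η)) and g(η) = O(1). The theorem follows as in Appendix C. ∎

## E Proof of Theorem 5.3

We return to the original units and to a single copy of the network.

### Upper bound

We first sign an arbitrary set of items. Write d_bt for the size of item (b,t), with d_bt = 0 if that item is absent. Split the horizon into at most K blocks of at most ⌈T/K⌉ intervals, and consider one block of length s.

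For node b, let X_b be the set of vectors (q_bt), indexed by the intervals of the block, such that

- |q_bt| ≤ d_bt for all t,
- Σ_t q_bt = 0,
- at most one coordinate is *interior*, meaning |q_bt| < d_bt.

This set is finite. It is nonempty because it contains the vertices of the polytope defined by the first two conditions.

Let G′ be the matrix in the proof of Lemma A.2, and put q_t = Σ_b q_bt e_{u_b}. Choose a point of ∏_b X_b that minimizes Σ_t q_tᵀG′q_t. The potentials U_t = G′q_t satisfy Σ_t U_t = 0.

We claim that

$$q_{bt}>0>q_{bt'}\quad\Longrightarrow\quad U_t(u_b)-U_{t'}(u_b)\le8\delta. \tag{11}$$

Let f be the interior coordinate of b, or let f = t if there is none. If f ≠ t, transfer an amount τ from coordinate t to coordinate f, stopping when one of them reaches a bound. The result lies in X_b, and 0 < τ ≤ 2Δ_b. The energy changes by

$$-2\tau\big(U_t(u_b)-U_f(u_b)-\tau G'(u_b,u_b)\big).$$

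Minimality gives U_t(u_b) − U_f(u_b) ≤ 4δ, and this is trivial if f = t. A transfer from f to t′ likewise gives U_f(u_b) − U_{t′}(u_b) ≤ 4δ. This proves (11).

For a bus u and a subset J of the block, define

$$\Psi(u,J)=\sum_{t\in J}U_t(u)-5\delta|J|(s-|J|).$$

Suppose that the maximum of Ψ is positive, and fix a maximizing set J of size j. Apply Lemma A.1 to Σ_{t∈J} U_t. It shows that the maximum is attained at the bus of a node b with Σ_{t∈J} q_bt > 0. Hence there are t ∈ J and t′ ∉ J with q_bt > 0 > q_bt′.

Comparing J with J∖{t} and with J∪{t′} gives

$$U_t(u_b)\ge5\delta(s-2j+1),\qquad U_{t'}(u_b)\le5\delta(s-2j-1).$$

The difference is at least 10δ, contradicting (11). So Ψ ≤ 0. Taking J to be a singleton, and then its complement, gives |U_t| ≤ 5δ(s−1).

As in Lemma A.2, the vector y with entries q_bt/d_bt has voltages at most 10δs and interval sums at most 5Δs in absolute value. Its node and horizon sums are zero. Over all the blocks, each node has at most K entries that are not signs.

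Lemma A.2 now gives a signing with node sums at most 2KΔ_b, voltages O(δT/K), interval sums O(ΔT/K) and horizon sum O(Δ). Use these signings in Algorithm 1. Fact (D) and the bounds for step 2 prove part (a).

### Lower bound

Put h = ⌊T/(8K)⌋, and consider the following game on states w ∈ ℤᵀ, starting from w = 0.

While ‖w‖_∞ < h, the coordinates take at most 2h−1 values. Since T > 4K(2h−1), some 4K+1 coordinates are equal. Fix one such set for each state. A move adds ±1 to each coordinate in this set, and it must use both signs. The game ends when ‖w‖_∞ = h.

In every move, at least one of the chosen coordinates increases in absolute value. So Σ_t (4K+2)^{|w_t|} strictly increases. This integer is bounded while the game continues, and hence the game tree is finite.

We build the instance from this tree.

- There is one node, on its own bus, for each unfinished history. Let M be their number and Λ = M+1.
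- The empty history has depth 1 and is joined to the substation. Every other history is joined to its parent.
- Line resistances are chosen so that a node at depth j has resistance Λʲ to the substation.
- A node at depth j has the menu {0, Λ⁻ʲ} in the 4K+1 intervals chosen at its state, and {0} otherwise. Thus δ = 1.
- Its budget has α_b = 1 and B_b = (4K+1)Λ⁻ʲ/2.
- Costs and targets are zero, and the cap is not binding.
- Both voltage limits equal the voltages of the fractional schedule that takes the midpoint of every menu.

That fractional schedule is feasible.

Consider a discrete schedule that satisfies the budget condition in (b). The total of node b lies between Δ_b/4 and (4K+3/4)Δ_b. So the node uses both menu values, and its choices form a legal move. Following these moves from the empty history gives a complete play. Let u be the last node of this play, and choose t with |w_t| = h in the final state.

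On a tree, G(u,u′) is the resistance of the part shared by the two paths to the substation. Each node of the play that is active in interval t therefore changes the voltage at u by exactly ±1/2, relative to the fractional schedule. These changes add up to h/2 in absolute value.

Any other node at depth j shares resistance at most Λ^{j−1} with u, so it contributes at most 1/(2Λ). All such nodes together contribute less than 1/2. The violation is therefore at least

$$\frac{h-1}{2}\ \ge\ \frac{T}{16K}-1. \qquad∎$$
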